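# THE NANSON RULE AND LOWER BOUNDS FOR MULTI-CRITERIA CHOICE PROCEDURES AND THEIR SUPERPOSITIONS

Claude

*Autonomous unpublished manuscript*

The cost of choosing among $M$ alternatives ranked by $n$ criteria is studied. We prove that for $3\le n\le M$ the worst-case number of rounds of the Nanson rule is $\Theta(\sqrt{nM})$. Hence the rule can be computed in time $O((nM)^{3/2})$. Assuming the Orthogonal Vectors conjecture, and allowing any polynomial dependence on $n$, we find the optimal exponent of $M$ for all nine procedures whose complexity Shvydun estimates as $O(M^2n)$. It is $1$ for the Coombs procedure, $3/2$ for the Nanson rule and $2$ for the other seven. Assuming the logarithmic-dimension form of the conjecture, we also find the best exponent valid for every fixed $n$, both for these procedures and for four covering rules. A first stage given by the Borda, Black or inverse plurality rule lowers none of these exponents.

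## Introduction

Shvydun [1] proposes superposition as a way to choose from very large sets. A cheap procedure $C_1$ narrows the set $A$, and an accurate procedure $C_2$ then returns $(C_2\odot C_1)(A)=C_2(C_1(A))$. Tables 5–7 of [1] estimate the complexity of 28 procedures and of their superpositions. For 300,000 alternatives and 10 criteria, the predicted times range from milliseconds to 140 years.

These estimates are upper bounds, and we ask how far they can be lowered. When there are few criteria, the input is much smaller than the matrix of pairwise comparisons, so even a quadratic running time requires justification.

The main results concern the Nanson rule. In [1] it receives the same estimate as its close relative, the inverse Borda (Baldwin) rule. We show that it always stops within $O(\sqrt{nM})$ rounds, and we construct profiles attaining this order whenever $3\le n\le M$. These results are unconditional. We then show that, under the Orthogonal Vectors conjecture, no algorithm with polynomial dependence on $n$ improves the resulting exponent $3/2$. Under the same assumption, the exponent of the inverse Borda rule is $2$.

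Earlier work and the definitions come first. We then treat the rounds of the Nanson rule, the complexity of single procedures and the complexity of superpositions. All proofs are in Appendix 1.

## A survey of the literature

The Nanson rule goes back to [3]. The Nanson and Baldwin rules have been studied with respect to manipulation [4] and axiomatic properties [5]. Deciding whether some tie-breaking makes a given alternative the Baldwin winner is NP-complete for eight voters [6]. Our question is the cost of a single run. We have found no earlier sublinear worst-case bound on the number of Nanson rounds.

Fine-grained lower bounds were brought into social choice by Sornat, Vassilevska Williams and Xu [7]. Their bounds concern the Schulze method and the weighted majority graph, with about as many voters as alternatives.

We borrow four techniques.

- The representation of digraphs by pairs of rankings comes from [8, 9].
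- The encoding of queries as batches of updates is standard in lower bounds for dynamic problems [10]. Here the choice procedure must be made to perform the updates itself.
- Our construction for covering rules adapts ideas used for multi-dimensional ordering problems [11] and for diameter two in intersection graphs of hypercubes [12].
- Bentley [13] showed that for $M$ points in $\mathbb R^k$, with $k\ge2$ fixed, one can count the marked points dominated by each point in total time $O(M\log^{k-1}M)$.

In the *Orthogonal Vectors problem* (OV), two sets of $N$ vectors from $\{0,1\}^d$ are given. The question is whether some vector of the first set has inner product zero with some vector of the second. There are two standard conjectures [14, 15], and the second implies the first.

*Conjecture 1.* For no $\varepsilon>0$ can OV be solved in time $N^{2-\varepsilon}d^{O(1)}$.

*Conjecture 2.* For every $\varepsilon>0$ there is $c$ such that OV with $d\le c\log N$ cannot be solved in time $O(N^{2-\varepsilon})$.

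Recent preprints report that the Strong Exponential Time Hypothesis and the hyperclique hypothesis are false; see [16, 17] and their references. We assume neither hypothesis. We know of no refutation of Conjecture 1 or 2, and our reductions are valid whatever their status.

## Choice procedures under study

We follow the definitions of [2]. A profile consists of $n$ linear orders, called criteria, on a set $A$ of $M$ alternatives. The *margin* $w(x,y)$ is the number of criteria ranking $x$ above $y$ minus the number ranking $y$ above $x$. For $x\in S\subseteq A$ put
$$\beta_S(x)=\sum_{y\in S}w(x,y).$$
This integer is twice the difference between the Borda count of $x$ in $S$ and the average count. In particular, $\sum_{x\in S}\beta_S(x)=0$.

*Definition 1.* Start with $S=A$. While $\beta_S$ is not identically zero, the *Nanson rule* deletes all $x$ with $\beta_S(x)\le0$. Each such step is a *round*. The *inverse Borda rule* instead deletes one or more alternatives minimizing $\beta_S$. Our lower bounds hold however this tie is resolved.

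If a remaining alternative has a positive margin over all other remaining alternatives, both rules end with that alternative alone.

Write $x\mu y$ if $w(x,y)>0$, and put $L(x)=\{y:x\mu y\}$ and $D(x)=\{y:y\mu x\}$.

*Definition 2.* A *covering rule* rejects $x$ if and only if some $y$ satisfies the corresponding condition:

- Fishburn rule: $D(y)\subsetneq D(x)$.
- Uncovered set I: $L(x)\subsetneq L(y)$.
- Uncovered set II: $y\mu x$ and $D(y)\subsetneq D(x)$.
- Richelson rule: $D(y)\subseteq D(x)$ and $L(x)\subseteq L(y)$, with at least one inclusion strict.

If $\mu$ is a tournament, all four rules choose the alternatives that reach every other alternative in at most two steps.

The core consists of the alternatives with $D(x)=\emptyset$. Copeland rules 1–3 maximize $|L(x)|-|D(x)|$, $|L(x)|$ and $-|D(x)|$, respectively. The minimax and Simpson procedures maximize $\min_{y\ne x}w(x,y)$. The Coombs procedure repeatedly deletes an alternative with the most last places until some alternative has a majority of first places. The inverse plurality rule minimizes the number of last places. The Black procedure chooses the Condorcet winner if there is one, and the Borda winners otherwise.

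*Definition 3.* Let $\gamma(C)$ be the infimum of all $g\ge1$ such that the set $C(A)$ can be computed in time $M^g n^{O(1)}$ on a word RAM. Let $\gamma_0(C)$ be the infimum of all $g\ge1$ such that, for every fixed $n$, it can be computed in time $O(M^g)$.

## A study of the rounds of the Nanson rule

The Nanson rule is itself a superposition, in which the stage "keep the alternatives above the average" is repeated. Let $\tau(n,M)$ be the largest number of rounds over all profiles with $n$ criteria and at most $M$ alternatives.

**Theorem 1.**

a) $\tau(n,M)\le4\sqrt{nM}+1$. Consequently, the Nanson rule can be computed in time $O((nM)^{3/2})$.

b) There is an absolute constant $c>0$ such that $\tau(n,M)\ge c\sqrt{nM}$ whenever $3\le n\le M$.

c) $\tau(2,M)=O(\log^2M)$.

*Note 1.* It matters that alternatives with exactly the average count are deleted, as they are in [2]. If they are kept, four criteria can force $M-1$ rounds (paragraph 2.2).

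## Computational complexity of choice procedures

We begin with further upper bounds. Parts a) and b) below are routine applications of known tools.

**Theorem 2.**

a) The Coombs procedure can be computed in time $O(nM)$.

b) For fixed $n$, the core, the Copeland rules, and the minimax and Simpson procedures can be computed in time $O(M\log^nM)$. The covering rules can be computed in time $O(M^2\log^nM)$.

c) For $n=3$, the covering rules can be computed in time $O(M\log^4M)$.

**Theorem 3.** The exponents are as in Table 1. The upper bounds are unconditional. A lower bound marked † assumes Conjecture 1, and one marked ‡ assumes Conjecture 2.

**Table 1. Exponents of the number of alternatives**

| Procedure | Estimate in [1] | $\gamma$ | $\gamma_0$ |
|---|---|---|---|
| Coombs procedure | $O(M^2n)$ | 1 | 1 |
| Nanson rule | $O(M^2n)$ | 3/2 † | 3/2 ‡ |
| Core, Copeland rules 1–3, minimax, Simpson | $O(M^2n)$ | 2 † | 1 |
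| Inverse Borda rule | $O(M^2n)$ | 2 † | 2 ‡ |
| The four covering rules | $O(M^3)$ | at least 2 † | 2 ‡ |

In the last column, the number of criteria used to exclude an improvement by $\varepsilon$ depends on $\varepsilon$. For covering rules we also have a reduction that applies to the ten criteria considered in [1].

**Theorem 4.** Fix $n\ge9$ and $g>1$. Suppose that a covering rule can be computed in time $O(M^g)$ on profiles with $n$ criteria. Then a six-vertex clique in a 3-uniform hypergraph on $V$ vertices can be detected in time $O(V^{3g})$.

*Note 2.* Max-3-SAT with $\nu$ variables reduces to polynomially many such clique problems with $V=O(2^{\nu/6})$ [18]. Thus $g\le1.92$ would improve on the bound $O(2^{0.9601\nu})$ given for Max-3-SAT in [17].

## Computational complexity of two-stage choice procedures

**Theorem 5.**

a) Let $C_1$ be the inverse plurality rule, the Borda rule or the Black procedure. Let $C$ be a procedure of Table 1. Then $\gamma(C\odot C_1)=\gamma(C)$ and $\gamma_0(C\odot C_1)=\gamma_0(C)$, unconditionally.

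b) Let $C$ be the Nanson rule or the inverse Borda rule. Let $C_2$ be any procedure that chooses the only member of a one-element set. Then the conditional lower bounds for $C$ in Table 1 hold for $C_2\odot C$.

c) The conditional lower bounds for a covering rule also hold when it is followed by the Borda rule.

Table 2 applies these results to the five superpositions of [1, Table 7] outside the low-complexity group. The statements are asymptotic. At $M=300{,}000$ and $n=10$, the logarithmic factors in Theorem 2 may outweigh the gain.

**Table 2. Two-stage procedures (‡ assumes Conjecture 2)**

| Stage 1 | Stage 2 | $\gamma_0$ |
|---|---|---|
| Inverse plurality rule | Minimax procedure | 1 |
| Minimax procedure | Simpson procedure | 1 |
| Inverse Borda rule | Simple majority rule | 2 ‡ |
| Inverse plurality rule | Richelson rule | 2 ‡ |
| Uncovered set I | Borda rule | 2 ‡ |

## Conclusion

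The Nanson rule needs $\Theta(\sqrt{nM})$ rounds in the worst case for $3\le n\le M$. Under Conjecture 1, the nine procedures that share the estimate $O(M^2n)$ in [1] fall into three classes, with exponents $1$, $3/2$ and $2$. The three cheap first stages considered here leave these exponents unchanged.

We have not determined $\gamma$ for the covering rules. The exact exponents of the Nanson, inverse Borda and covering rules at a given small number of criteria, such as $n=5$, also remain open.

## Appendix 1. Proofs

### 1. Construction of profiles

Adding a ranking together with its reverse changes no margin. We use this to increase $n$ by any even number.

Call a digraph a *layer* if there are two rankings such that $x\to y$ exactly when both place $x$ above $y$. For sets $U$ and $W$, the notation $U\to W$ means all arcs from $U$ to $W$.

An edgeless digraph is a layer. Suppose that layers on disjoint sets $U$ and $W$ are given by rankings $(P,Q)$ and $(P',Q')$. Then the concatenations $(PP',Q'Q)$ give their disjoint union, and $(PP',QQ')$ give this union together with $U\to W$. In particular, vertex-disjoint digraphs of the form $U\to W$ together form one layer.

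We also need *offset layers*. Given integers $0\le e(u)\le|W|$ for $u\in U$, list $W$ and insert each $u$ below exactly $e(u)$ members of $W$. In the second ranking put $W$ above $U$, and reverse the order inside each of the two sets. Then $u$ receives exactly $e(u)$ arcs from $W$, and there are no other arcs. Reversing both rankings reverses these arcs.

A list of $k$ layers gives a profile with $2k$ criteria. In this profile $\beta_S(x)$ is twice the out-degree minus the in-degree of $x$ within $S$, with arcs counted with multiplicity. We call this difference of degrees the *score* $s(x)$, so that $\beta_S(x)=2s(x)$.

All the profiles used in the reductions below can be written down in time nearly linear in their size.

### 2. Proof of Theorem 1

Let $A_t$ be the set remaining before round $t$, and let $E_t$ be the set deleted in that round. Put $m_t=|A_t|$, $k_t=|E_t|$ and $\beta_t=\beta_{A_t}$.

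***2.1 Upper bound***

Consider a round $t\ge2$. Every $x\in A_t$ survived the previous round, so $\beta_{t-1}(x)>0$. One deletion changes $\beta$ by at most $n$, and therefore $\beta_t(x)\ge-nk_{t-1}$. Every $x\in A_{t+1}$ has $\beta_t(x)\ge1$. Since $\beta_t$ sums to zero,
$$1\le m_{t+1}\le\sum_{x\in A_{t+1}}\beta_t(x)=-\sum_{x\in E_t}\beta_t(x)\le nk_{t-1}k_t .$$
Hence
$$m_{t-1}=m_{t+1}+k_{t-1}+k_t\ge m_{t+1}+2\sqrt{m_{t+1}/n}\ge\Big(\sqrt{m_{t+1}}+\frac1{2\sqrt n}\Big)^2 .$$
So every two rounds reduce $\sqrt{m_t}$ by at least $1/(2\sqrt n)$, and there are at most $4\sqrt{nM}+1$ rounds. A round takes time $O(nM)$.

***2.2 Lower bound for $3\le n\le8$***

Take disjoint blocks $B_1,\dots,B_R$ with the *chain* of arcs $B_{r+1}\to B_r$. The chain splits into two layers according to the parity of $r$.

Let $|B_r|=R+1-r$. When $B_t,\dots,B_R$ remain and $t<R$, the members of $B_t$ have negative score and all others have score $2$. Thus four criteria give $R-1$ rounds on $R(R+1)/2$ alternatives. (With one-element blocks the interior scores are zero, which proves Note 1.)

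For three criteria, take any rankings $Q,Q',Q''$ and replace each alternative $x$ by two copies $x^0,x^1$. Define three criteria as follows.

1. All copies $x^0$ stand above all copies $x^1$, and each half is ordered by $Q'$.
2. All copies $x^1$ stand above all copies $x^0$, and each half is ordered by $Q''$.
3. The pairs are ordered by the reverse of $Q$, with $x^0$ directly above $x^1$.

Comparisons between the two halves cancel in the first two criteria. So, when both copies of a set $S$ remain,
$$\beta(x^e)=\beta_S^{Q'}(x)+\beta_S^{Q''}(x)-2\beta_S^{Q}(x)\pm1, \tag{1}$$
where a superscript indicates the single ranking used.

Let $Q$ list $B_1,B_2,\dots$ from the top. Obtain $Q'$ by interchanging $B_1$ with $B_2$, $B_3$ with $B_4$, and so on. Obtain $Q''$ by interchanging $B_2$ with $B_3$, $B_4$ with $B_5$, and so on. Then (1) equals $2s(x)\pm1$, where $s$ is the chain score. Since $s(x)\ne0$ in each of the $R-1$ rounds, these rounds are reproduced.

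Adding reversed pairs gives $\Omega(\sqrt M)$ rounds for every $n\ge3$. For $M<6$, a unanimous profile supplies the one round needed.

***2.3 Lower bound for $9\le n\le M$***

Put $q=\lfloor(n-5)/4\rfloor\ge n/12$, $k=\lfloor\sqrt{M/(4q)}\rfloor\ge1$ and $R=qk+1$. Take $R$ blocks of size $k$ and $q$ copies of the chain. In one more layer, the $j$-th member of each of $B_2,\dots,B_{R-1}$ sends an arc to the $j$-th member of $B_R$.

Suppose that $B_t,\dots,B_R$ remain and $t<R$.

- Members of $B_t$ have score $-qk$ if $t=1$, and $1-qk$ otherwise. In the latter case $qk\ge2$, so the score is always negative.
- Members of $B_r$ with $t<r<R$ have score $1$.
- Members of $B_R$ have score at least $qk-(R-2)=1$.

This gives $qk\ge\sqrt{qM}/4$ rounds with $4q+2$ criteria and at most $2qk^2$ alternatives, which settles even $n$.

For odd $n$, replace each $x$ by adjacent copies $x^0,x^1$, with $x^0$ higher in exactly half of the criteria. This doubles $\beta$. Add the three criteria of paragraph 2.2 with $Q=Q'=Q''$. By (1) they contribute $\pm1$ and change no sign. The profile has $4q+5\le n$ criteria and at most $4qk^2\le M$ alternatives.

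***2.4 Two criteria***

Write $y<x$ if both criteria prefer $x$. Then $\beta_t(x)/2$ is the number of remaining alternatives below $x$ minus the number above $x$. If $y<x$, then $\beta_t(y)<\beta_t(x)$, so $x$ is not deleted before $y$. Thus $u(y)=|\{x:x\ge y\}|$ stays constant while $y$ remains.

For $x\in A_t$ put $U_t(x)=\max\{u(y):y\in A_t,\ y\le x\}$, a number between $1$ and $M$. For $x\in A_{t+1}$, the maximum $U_{t+1}(x)$ is attained at a minimal element $y$ of $A_{t+1}$. Since $y$ survived round $t$, at least $u(y)$ members of $A_t$ lie strictly below it, and they all belong to $E_t$. Therefore
$$\sum_{z\in E_t,\ z<x}\frac1{u(z)}\ge\frac{U_{t+1}(x)}{U_t(x)} .$$

Let $j=\lceil\log_2M\rceil$, and sum this over rounds $t,\dots,t+j-1$ for $x\in A_{t+j}$. By the inequality of arithmetic and geometric means, the right sides add up to at least $jM^{-1/j}\ge j/2$. Now sum over $x\in A_{t+j}$. Each deleted $z$ contributes at most $1$ on the left, so $m_t-m_{t+j}\ge jm_{t+j}/2$. Every $j$ rounds thus divide the size by at least $3/2$, which gives $O(\log^2M)$ rounds. ∎

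### 3. Proof of Theorem 2

***3.1 Parts a) and b)***

For the Coombs procedure, store the rankings as doubly linked lists. Inspecting their ends and deleting one alternative takes time $O(n)$.

For b), take a set $I$ of criteria and reverse the criteria outside it. Dominance counting [13] gives, for all $x$, the number of marked alternatives that $x$ beats on exactly the criteria in $I$. Do this for all $2^n$ sets $I$. Marking everything determines the core and the Copeland, minimax and Simpson choices. Marking $L(y)$ and then $D(y)$, for each $y$ in turn, gives all the numbers $|L(x)\cap L(y)|$ and $|D(x)\cap D(y)|$. These determine the covering rules.

***3.2 Part c)***

Let $x_i$ be the position of $x$ in criterion $i$, with larger values better. Here $y$ covers $x$ if and only if $y\mu x$ and no $z$ has $x\mu z\mu y$. If $y$ is better on all three criteria, it covers $x$. Such $x$ are found by dominance counting.

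Otherwise, up to three choices of the first criterion, $y_1<x_1$, $y_2>x_2$ and $y_3>x_3$. The majorities for $x\mu z$ and $z\mu y$ must share a criterion, and they can share only the first. So $x\mu z\mu y$ means
$$y_1<z_1<x_1,\quad z_j<x_j,\quad z_k>y_k\qquad\text{for }(j,k)=(2,3)\text{ or }(3,2).$$

Split the alternatives by the first criterion into a lower half $A^-$ and an upper half $A^+$. For $x\in A^+$, $y\in A^-$ and both pairs $(j,k)$, put
$$p_k(x)=\max\{z_k:z\in A^+,\ z_1\le x_1,\ z_j\le x_j\},$$
$$q_j(y)=\min\{z_j:z\in A^-,\ z_1\ge y_1,\ z_k\ge y_k\}.$$
Sweeps with a search tree compute these values in time $O(M\log M)$. Since $p_k(x)\ge x_k$, the alternative $y$ covers $x$ exactly when
$$(y_2,\ y_3,\ q_2(y),\ q_3(y))>(p_2(x),\ p_3(x),\ x_2,\ x_3)$$
in every coordinate. This is a four-dimensional dominance problem, solved in time $O(M\log^3M)$. Every relevant $z$ lies between $y$ and $x$ in the first criterion, so we may recurse within each half. The total time is $O(M\log^4M)$. ∎

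### 4. Proof of Theorems 3 and 4

The upper bounds follow from Theorems 1 and 2 and from the direct $O(M^2n)$ algorithms.

For the lower bounds we use an intermediate problem. A table has a set $X$ of $N$ rows and an even number $h\ge4$ of columns, with entries in $\{1,\dots,K\}$. There are $T$ *tests*, each of which forbids some values in each column. Let $f_t(x)$ be the number of entries of row $x$ forbidden by test $t$. The row *passes* the test if $f_t(x)=0$. The question is whether some row passes some test. Write $X_{i,v}$ for the set of rows with value $v$ in column $i$.

***4.1 The Nanson rule***

**Lemma 1.** Let $N\le\lambda^2$ and $K,T\le\lambda$ for an integer $\lambda$. One can construct a profile with $2h+4$ criteria, $O(h\lambda^2)$ alternatives and a distinguished alternative $a$ such that the Nanson rule rejects $a$ if some row passes some test, and chooses $\{a\}$ otherwise.

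The idea is that a chain deletes one block per round. These deletions carry out the tests, and $a$ detects the loss of a row.

*Proof.* First we make the table regular. Split values into copies, forbidden by the same tests, so that no value occurs more than $\lambda$ times in its column. At most $K+N/\lambda\le2\lambda$ values per column are needed. Reset $K=4\lambda$, and let every test forbid all values above $2\lambda$.

Add dummy rows until $|X|=K^2$, filling them so that $|X_{i,v}|=K$ for all $i,v$. Each column then has $K^2/2$ entries above $2\lambda$. In column 1 put these in the first $K^2/2$ dummy rows, and in column 2 in the last $K^2/2$. The number of dummy rows is between $K^2/2$ and $K^2$, so this is possible and no dummy row passes a test.

The alternatives are the rows, $a$, and blocks $B_1,\dots,B_R$, where
$$R=2T+K+2,\qquad |B_r|=hK+R-r .$$

For each test $t$, column $i$ and value $v$, designate a separate block member as the *switch* $c(t,i,v)$. It lies in $B_{2t-1}$ if $i$ is odd and test $t$ allows $v$ in column $i$, or if $i$ is even and test $t$ forbids it. Otherwise it lies in $B_{2t}$.

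Choose $Y\subseteq B_{2T+1}\cup\dots\cup B_{R-1}$ with $|Y|=K^2+hK-1$. These $K+1$ blocks are large enough. Choose disjoint sets $Z_1,\dots,Z_K\subseteq B_R$ of size $h/2$. The arcs are:

1. $B_{r+1}\to B_r$ for $r<R$;
2. $X_{i,v}\to c(t,i,v)$ for odd $i$, and $c(t,i,v)\to X_{i,v}$ for even $i$;
3. $c(t,i,v)\to c(t,i+1,v')$ for odd $i$ and all $v,v'$;
4. $X_{1,v}\to Z_v$ for all $v$, and $a\to X\cup B_R$;
5. $Y\to a$.

They fit into $h+2$ layers. The arcs of type 2 for column $i$ form layer $i$. The arcs of type 3 for columns $i,i+1$ join layer $i+2$ (modulo $h$), whose arcs they do not touch. The arcs of type 5 join layer 2. The chain takes two more layers. One of these does not touch $B_R$, and it also receives the arcs of type 4.

Let *state $r$* mean that exactly $B_1,\dots,B_{r-1}$ have been deleted. In state $r<R$ the scores are as follows.

- A member of $B_r$ has at least $hK$ incoming arcs and at most $K$ outgoing arcs. Its score is negative.
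- A member of $B_j$ with $r<j<R$ gets $2$ from the chain. If it is a switch, no switch of its test has been deleted, so its arcs of types 2 and 3 cancel. Its score is positive.
- A member of $B_R$ has score at least $|B_{R-1}|-K-1>0$.
- The score of $a$ is at least $1$, and it equals $1$ if $r\le2T+1$.
- A row $x$ has score $f_t(x)$ if $r=2t\le2T$, and score $h/2$ otherwise.

To check the last item, note that a row gets $h/2$ from its arcs to $B_R$ and loses $1$ from the arc from $a$. We therefore enlarge each $Z_v$ by one further member of $B_R$, to size $h/2+1$, which is possible since $|B_R|=hK$ and affects none of the other items. The arcs of type 4 then contribute exactly $h/2$. A test whose switches are all present or all deleted contributes zero. In state $2t$, the row has an outgoing arc to a switch of test $t$ for each forbidden entry in an odd column, and an incoming arc for each allowed entry in an even column. These contribute $f_t(x)-h/2$.

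If no row passes a test, the procedure goes through all states up to $R$. Then $a$ beats every other remaining alternative, and the choice is $\{a\}$.

Otherwise let $t$ be the first test passed by some row. State $2t$ is reached, and the next round deletes exactly $B_{2t}$ and the rows passing test $t$. Now $a$ has score at most $0$, and the members of $B_{2t+1}$ have negative scores. So another round takes place and deletes $a$. ∎

***4.2 The inverse Borda rule***

**Lemma 2.** For any table, the conclusion of Lemma 1 holds for the inverse Borda rule with $2h+6$ criteria and $O(N+hKT)$ alternatives.

*Proof.* Take the rows, $a$, two switches for each triple $(t,i,v)$, and sets $W$ and $Y$ with
$$|W|=N+2h(T+1),\qquad |Y|=2(N+|W|)+2h-1 .$$
Each switch for $(t,i,v)$ sends arcs to $X_{i,v}$. This takes $h$ layers, and the first of them also holds $Y\to a$. Two further layers each consist of $a\to X\cup W$.

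Put $\ell_t=-2h(T+2-t)$. The score of $a$ is $\ell_{T+1}+1$. One offset layer, with arcs from $W$, lowers the other initial scores to these values:

| Alternative | Initial score |
|---|---|
| row | $\ell_1+1$ |
| switch of test $t$, forbidden value | $\ell_t$ |
| switch of test $t$, allowed value | $\ell_t+2$ |
| member of $Y$ | $\ell_{T+1}$ |

The required offsets are $2h-3$ for a row, $2h+1$ for a member of $Y$, and between $0$ and $|W|$ for a switch. Members of $W$ always have score at least $-2>\ell_{T+1}$. Outside $W$, deleting a switch affects only rows, whose scores can only rise.

Suppose that exactly the switches of the tests before $t$ have been deleted, where $t\le T$. All rows then have score $\ell_t+1$. The switches with score $\ell_t$ are deleted first, after which row $x$ has score $\ell_t+1+2f_t(x)$. If no row passes test $t$, the other switches of this test are deleted next, and all rows reach $\ell_{t+1}+1$. If some row passes, the next deletion removes a row.

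If no row passes any test, all switches are deleted, and then all of $Y$. After that $a$ beats every other remaining alternative, and the choice is $\{a\}$.

Otherwise a row is deleted while $a$, $Y$ and $W$ are intact. The score of $a$ drops to at most $\ell_{T+1}-1$, below that of every member of $Y\cup W$. Further deletions of rows and switches preserve this. So no member of $Y\cup W$ is deleted while $a$ remains, and the score of $a$ stays negative. The procedure cannot stop before deleting $a$. ∎

***4.3 Covering rules***

Let $m\ge2$ be even. Suppose that each of $m$ *axes* specifies a linear order on a set $X$ and a linear order on a set $Y$. An *obstacle* specifies an interval of $X$ on each of some $m/2$ axes, and an interval of $Y$ on each remaining axis. Intervals may be empty or full. An element of $X$ or $Y$ *matches* an obstacle if it lies in all the intervals specified for its set. Given a set $Z$ of obstacles, a pair $(x,y)\in X\times Y$ is *free* if no obstacle is matched by both.

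**Lemma 3.** For each covering rule and each $n\ge2m+1$, one can construct a profile with $n$ criteria and $O(|X|+|Y|+|Z|+m)$ alternatives in which $x\in X$ is chosen if and only if it belongs to no free pair.

*Proof.* For each $x$, add to $Z$ an obstacle $x^*$ matched by $x$ and by nothing else in $X\cup Y$. The free pairs do not change. The alternatives are $X$, $Y$, $Z$ and $G=\{g_1,\dots,g_{2m}\}$, with indices taken modulo $2m$.

Each axis gives two criteria. One follows the orders of the axis on $X$ and $Y$, and the other reverses them. Criterion $j\le2m$ is
$$g_{j-m+1}\succ\dots\succ g_{j-1}\succ H_j\succ g_j\succ S_j\succ g_{j+1}\succ\dots\succ g_{j+m}.$$

The part $S_j$ consists of $X$ and the obstacles that have an $X$-interval on this axis. Each such obstacle is inserted just below the lowest member of its interval, or above all of $X$ if the interval is empty. The part $H_j$ consists of $Y$ and the other obstacles. Each of these is inserted just above the highest member of its interval, or below all of $Y$ if the interval is empty. Criterion $2m+1$ is $X\succ G\succ Z\succ Y$.

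A majority consists of at least $m+1$ criteria. For $x\in X$, $y\in Y$ and $z\in Z$, counting gives:

- $x\mu z$ if and only if $x$ matches $z$;
- $z\mu y$ if and only if $y$ matches $z$, and then exactly $m+1$ criteria prefer $z$;
- $x\mu g_j$ and $y\mu g_j$ for all $j$, and $g_j\mu z$ whenever $z\in S_j$;
- $y$ is above $x$ in all of the first $2m$ criteria, and $g_{j-1}$ is above $g_j$ in $2m-1$ of them.

If $(x,y)$ is free, then
$$L(x)\subsetneq X\cup G\cup\{z:x\text{ matches }z\}\subseteq L(y),$$
$$D(y)\subsetneq Y\cup\{z:y\text{ matches }z\}\subseteq D(x).$$
So $x$ is rejected.

If $x$ is in no free pair, every $u\ne x$ admits some $v\in G\cup Z$ with $x\mu v\mu u$. Take $v=x^*$ for $u\in X$, a commonly matched obstacle for $u\in Y$, $v=g_j$ for an obstacle $u\in S_j$, and $v=g_{j-1}$ for $u=g_j$. So $x$ is chosen. This settles odd $n$.

For even $n$, add a criterion that orders $G$ in the reverse of criterion $2m+1$. The new majority relation is contained in $\mu$. It keeps every pair of $\mu$ with which the new criterion agrees. It also keeps the pairs $(y,x)$ and $(g_{j-1},g_j)$, which are supported by at least $2m\ge m+2$ criteria.

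For uncovered set I and the Richelson rule, let the new criterion be $X\cup Y\succ G\succ Z$. For a free pair, $y$ keeps its wins over $X$, $G$ and $Z$, and now $D(y)\subsetneq Y\subseteq D(x)$. So $x$ is rejected. If $x$ is in no free pair, each $x\mu v$ above is kept, and hence $L(x)\not\subseteq L(u)$ for all $u\ne x$.

For the Fishburn rule and uncovered set II, let the new criterion be $G\succ Z\succ X\cup Y$. For a free pair, all wins of $Y$ and $Z$ over $x$ are kept, so $x$ is rejected. If $x$ is in no free pair, each $v\mu u$ above is kept, and hence $D(u)\not\subseteq D(x)$ for all $u\ne x$. ∎

To apply Lemma 3 to a table, put $m=h$. Let $Y$ be the set of tests in any order, and let axis $i$ sort the rows by column $i$. Whenever test $t$ forbids $v$ in column $i$, create an obstacle with interval $X_{i,v}$ on axis $i$, interval $\{t\}$ on another axis, and full intervals elsewhere. A pair $(x,t)$ is free exactly when $x$ passes $t$. The profile has $O(N+hKT)$ alternatives.

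***4.4 Reduction from Orthogonal Vectors***

Divide the $d$ coordinates into $h$ groups of at most $b$ coordinates, allowing empty groups. Each vector of the first set becomes a row, whose entries are its restrictions to the groups. Thus $K=2^b$. Each vector of the second set becomes a test, which forbids the restrictions not orthogonal to it. Passing is then the same as orthogonality. Let $0<\varepsilon<1/2$.

For the Nanson rule, put $\lambda=\lceil\sqrt N\rceil$ and divide the tests into at most $\lambda$ batches of size at most $\lambda$. Lemma 1 gives $O(\sqrt N)$ profiles with $M=O(hN)$ and $n=2h+4$.

- Take $b=1$, so that $h=O(d)$. An algorithm with time $M^{3/2-\varepsilon}n^{O(1)}$ would solve OV in time $N^{2-\varepsilon}d^{O(1)}$, contrary to Conjecture 1.
- For $d\le c\log N$, take $b=\lfloor\frac12\log_2N\rfloor$. Then $h$ can be chosen to depend only on $c$. Algorithms with time $O(M^{3/2-\varepsilon})$ for every fixed $n$ would contradict Conjecture 2.

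For the inverse Borda rule and the covering rules, one profile with $M=O(h2^bN)$ and $n=O(h)$ suffices. Taking $b=1$ gives $\gamma\ge2$ under Conjecture 1. For $d\le c\log N$, take $b=\lfloor\frac\varepsilon4\log_2N\rfloor$. Then $h$ depends only on $c$ and $\varepsilon$, and $M^{2-\varepsilon}=O(N^{2-\varepsilon/2})$. This gives $\gamma_0\ge2$ under Conjecture 2.

It remains to treat the core and the Copeland, minimax and Simpson procedures. Let the alternatives be the two sets of vectors $U$ and $W$, and one more alternative $z$. Use the layers $z\to W$ and $W\to U$. For each coordinate $j$, add two copies of the layer $\{u\in U:u_j=1\}\to\{v\in W:v_j=1\}$. Then $n=4d+4$, and
$$w(u,v)=4\langle u,v\rangle-2\qquad(u\in U,\ v\in W).$$

The alternative $z$ has $D(z)=\emptyset$, $|L(z)|=N$ and least margin $0$. No alternative does better in any of these respects. Each of the six procedures therefore chooses $u\in U$ exactly when $u$ beats all of $W$, that is, when $u$ has no orthogonal partner. Hence $\gamma\ge2$ under Conjecture 1, and Theorem 3 is proved. ∎

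***4.5 Proof of Theorem 4***

Let $X$ and $Y$ be two copies of the set of ordered triples of vertices. Use four axes, sorted by the following keys, with pairs compared lexicographically.

| Axis | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Key on $X$ | $x_1$ | $x_1$ | $(x_2,x_3)$ | $x_3$ |
| Key on $Y$ | $(y_2,y_3)$ | $y_3$ | $y_1$ | $y_1$ |

One obstacle can prescribe the values of any subset of the six entries. Indeed, the prescribed entries among $y_2,y_3$ define an interval on one of the axes 1 and 2, and the other axis is available for $x_1$. In the same way, one of the axes 3 and 4 handles $x_2,x_3$, and the other handles $y_1$.

Create an obstacle for every three of the six positions and every assignment to them that is not a hyperedge, including assignments with a repeated vertex. There are at most $20V^3$ obstacles, and the free pairs are exactly the ordered six-vertex cliques. Lemma 3 with $m=4$ gives a profile with $M=O(V^3)$ for each $n\ge9$. ∎

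### 5. Proof of Theorem 5

***5.1 Part a)***

Each first stage can be computed in time $O(nM)$, so the exponents cannot increase. This settles the Coombs procedure, whose exponents are $1$. Every other procedure $C$ of Table 1 depends only on margins, and chooses the Condorcet winner alone when there is one. We extend a given profile on $A$ so that $C\odot C_1$ returns $C(A)$.

For the inverse plurality rule, add one alternative at the bottom of every criterion. The first stage returns $A$.

For the Borda rule, put a set $W$ of $nM$ new alternatives below $A$ in every criterion. Let $\beta^*=\max_x\beta_A(x)\ge0$. All values of $\beta_A$ have the same parity, so $e(x)=(\beta^*-\beta_A(x))/2$ is an integer between $0$ and $|W|$. Add an offset layer with $e(x)$ arcs from $x$ to $W$. Every $x\in A$ now has $\beta=\beta^*+n|W|$, and every member of $W$ has $\beta<n|W|$. The first stage returns $A$ with its margins unchanged.

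The same extension works for the Black procedure. If the extended profile has a Condorcet winner, it is also the Condorcet winner of $A$. Otherwise the first stage is the Borda rule.

***5.2 Part b)***

In Lemmas 1 and 2 the first stage either returns $\{a\}$ or rejects $a$. So $C_2\odot C$ chooses $a$ exactly when no row passes a test, and paragraph 4.4 applies.

***5.3 Part c)***

Put $p=h+1$. Take the profile obtained from a table in paragraph 4.3, with $3p$ criteria and set of alternatives $A$. Since $3p$ is odd, $\mu$ is a tournament. Let $A'$ be its uncovered set.

Add a set $P=\{a_0,a_1,a_2\}$ and a set $W=\{0,1,2\}^r$ with $10|A|\le|W|<30|A|$. Order the three parts as $(P,W,A)$, $(W,A,P)$ and $(A,P,W)$, in $p$ criteria each. Inside $A$ keep the given rankings. Inside $P$ and $W$ use the lexicographic orders given by the three cyclic orders of the digits, again $p$ times each. Within its own part, every member of $P$ or $W$ then has $\beta=0$ and reaches every other member in at most two steps.

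Add a layer consisting of $a_0\to X$ and of arcs from $a_1$ to $|X|$ members of $W$. Since $p\ge3$, the majority relation does not change. The three parts form a cycle, so the first stage returns $P\cup W\cup A'$.

On this set, the values of $\beta$ at $a_0,a_1,a_2$ exceed $p(|W|-|A'|)\ge9p|A|$ by $2|X\cap A'|$, $2|X|$ and $0$, respectively. On $W$ they are at most $p|A|$, and on $A'$ they are negative. Thus the Borda rule chooses $a_0$ exactly when $X\subseteq A'$, that is, when no row passes a test. Paragraph 4.4 completes the proof. ∎

## References

1. Shvydun S. Normative properties of multi-criteria choice procedures and their superpositions: II. arXiv:1611.00521, 2016.
2. Shvydun S. Normative properties of multi-criteria choice procedures and their superpositions: I. arXiv:1611.00524, 2016.
3. Nanson E.J. Methods of election // Transactions and Proceedings of the Royal Society of Victoria. 1882. Vol. 19. P. 197–240.
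4. Narodytska N., Walsh T., Xia L. Manipulation of Nanson's and Baldwin's rules // AAAI, 2011.
5. Goto L., Nakada S. Recursive Borda aggregation. arXiv:2606.10845, 2026.
6. Boehmer N., Bredereck R., Peters D. Rank aggregation using scoring rules. arXiv:2209.08856, 2022.
7. Sornat K., Vassilevska Williams V., Xu Y. Fine-grained complexity and algorithms for the Schulze voting method // EC, 2021.
8. Erdős P., Moser L. On the representation of directed graphs as unions of orderings // Publ. Math. Inst. Hungar. Acad. Sci. 1964. Vol. 9. P. 125–132.
9. Bachmeier G., Brandt F., Geist C., Harrenstein P., Kardel K., Peters D., Seedig H.G. k-Majority digraphs and the hardness of voting with a constant number of voters. arXiv:1704.06304, 2017.
10. Abboud A., Vassilevska Williams V. Popular conjectures imply strong lower bounds for dynamic problems // FOCS, 2014.
11. An H., Gurumukhani M., Impagliazzo R., Jaber M., Künnemann M., Parga Nina M.P. The fine-grained complexity of multi-dimensional ordering problems // IPEC, 2021.
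12. Bringmann K., Kisfaludi-Bak S., Künnemann M., Nusser A., Parsaeian Z. Towards sub-quadratic diameter computation in geometric intersection graphs. arXiv:2203.03663, 2022.
13. Bentley J.L. Multidimensional divide-and-conquer // Communications of the ACM. 1980. Vol. 23. No. 4. P. 214–229.
14. Williams R. A new algorithm for optimal 2-constraint satisfaction and its implications // Theoretical Computer Science. 2005. Vol. 348. P. 357–365.
15. Gao J., Impagliazzo R., Kolokolova A., Williams R. Completeness for first-order properties on sparse structures with algorithmic applications // SODA, 2017.
16. Fischer N. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.
17. Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, 2026.
18. Lincoln A., Vassilevska Williams V., Williams R. Tight hardness for shortest cycles and paths in sparse graphs // SODA, 2018.
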